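# A short proof of uniform rates for conditional distribution estimates in the single functional index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the uniform almost complete rates stated by Mahiddine, Bouchentouf and Rabhi for kernel estimators of the conditional distribution function and of the derivatives of the conditional density. The data are i.i.d., and the rates are uniform in the functional index, the covariate and the response. The proof consists of one elementary exponential bound and one union bound, with no separate study of the numerator and the denominator. We make explicit three conditions that the original proof uses tacitly: Hölder regularity beyond the estimation set, a lower bound on the mean kernel weight, and a control on the norm of the covariate, for which sub-Gaussian tails suffice. Counterexamples show that none of the three can be omitted.

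*Keywords:* Single functional index, conditional cumulative distribution, derivatives of conditional density, almost complete convergence, bracketing.

*2010 MSC:* 62G05, 62G07, 62G20.

## 1 Introduction

In a single functional index model, a real response $Y$ is explained by a Hilbertian variable $X$ through one projection $\langle X,\theta\rangle$. Since $\theta$ is usually chosen from the data, one needs convergence rates that are uniform in $\theta$.

For a real covariate, uniform rates for conditional functionals were obtained by Härdle *et al.* [4]. Ferraty *et al.* [3] treated functional covariates under entropy conditions. Attaoui *et al.* [1] studied the conditional density in the single functional index model, and Kadiri *et al.* [6] considered censored responses. The main results of Mahiddine *et al.* [7], their Theorems 4.3 and 4.4, concern the conditional distribution function and the derivatives of the conditional density.

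The proof in [7] follows the scheme of [3] and [1], which are the closest earlier works. The denominator and each numerator are shown to be uniformly close to their means, each by a five-term decomposition and several uses of Bernstein's inequality. The denominator is then bounded away from zero. Empirical process inequalities offer another route (Einmahl and Mason [2], Portier [8]), but they need a Vapnik–Chervonenkis type condition, which is not assumed here.

Our goal is to obtain both theorems from a single exponential bound. We cut the parameter set into small cells. If the estimator is too large anywhere in a cell, or if its denominator vanishes there, then one sum of i.i.d. variables with negative mean is nonnegative. The inequality $e^t\le 1+t+t^2$ shows that this is unlikely.

The ingredients are classical. Reading the deviation of an estimator from the sign of an estimating function is standard in M-estimation (Huber [5]). Envelopes with negative mean go back to Wald [9], and Wong and Shen [10] combine upper brackets with exponential bounds. The exponential bound itself is the usual Bernstein–Chernoff argument. Our contribution is to use these ideas in place of the whole decomposition scheme.

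Read literally, the two theorems of [7] are false, because their proofs rely on three conditions missing from their statements. We call these (B1)–(B3) and assume them. The estimators, the rates and the three suprema are exactly those of [7].

Section 2 gives the notation and the conditions. Section 3 states and proves the theorems. Section 4 contains the counterexamples, which the proof does not use. Two elementary lemmas are proved in the Appendix.

## 2 General notations and conditions

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Let $F(\theta,\cdot,x)$ be a regular version of the distribution function of $Y$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. It depends on $x$ only through $\langle x,\theta\rangle$. In the density problem, $j\ge0$ is fixed and this law has a $j$ times differentiable density $f(\theta,\cdot,x)$.

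Take a kernel $K$, a distribution function $H$ and positive bandwidths $h_K,h_H\to0$. With $K_i(\theta,x)=K(\langle x-X_i,\theta\rangle/h_K)$ and $0/0=0$, the estimators are

$$
\widehat F(\theta,y,x)=\frac{\sum_{i=1}^n K_i(\theta,x)H\big(\frac{y-Y_i}{h_H}\big)}{\sum_{i=1}^n K_i(\theta,x)},\qquad
\widehat f^{(j)}(\theta,y,x)=\frac{\sum_{i=1}^n K_i(\theta,x)H^{(j+1)}\big(\frac{y-Y_i}{h_H}\big)}{h_H^{j+1}\sum_{i=1}^n K_i(\theta,x)} .
$$

Let $\mathcal S_{\mathbb R}\subset\mathbb R$ be compact. Let $\mathcal S_{\mathcal H},\Theta_{\mathcal H}\subset\mathcal H$ be covered respectively by $d_n^{\mathcal S}$ and $d_n^{\Theta}$ balls of radius $r_n=O(\log n/n)$. In particular, both sets are bounded. Put

$$
T=\Theta_{\mathcal H}\times\mathcal S_{\mathbb R}\times\mathcal S_{\mathcal H},\qquad L_n=\log d_n^{\mathcal S}+\log d_n^{\Theta},\qquad \phi_{\theta,x}(h)=\mathbb P\big(0<|\langle x-X,\theta\rangle|<h\big).
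$$

We write $\xi_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|\xi_n|>Au_n)<\infty$ for some $A$, using outer probability if necessary. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the point of $T$.

The following conditions, with their labels, come from [7].

**(A1)** There is a differentiable function $\phi$, with $\phi'$ bounded above near $0$, such that $0<c\phi(h)\le\phi_{\theta,x}(h)\le C\phi(h)$ on $\Theta_{\mathcal H}\times\mathcal S_{\mathcal H}$.

**(A2)** For some $b_1,b_2>0$ and all $(\theta,y_1,x_1),(\theta,y_2,x_2)\in T$,
$$|F(\theta,y_1,x_1)-F(\theta,y_2,x_2)|\le C\big(\|x_1-x_2\|^{b_1}+|y_1-y_2|^{b_2}\big).$$

**(A3)** $K$ is Lipschitz, positive on $(-1,1)$ and zero elsewhere.

**(A4)** $\dfrac{(\log n)^2}{n\phi(h_K)}<L_n<\dfrac{n\phi(h_K)}{\log n}$, and $\sum_n n^{1/(2b_2)}e^{(1-\beta)L_n}<\infty$ for some $\beta>1$.

**(H4)** $H$ is Lipschitz and $\int|t|^{b_2}H'(t)\,dt<\infty$.

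The density problem uses three more.

**(A5)** Condition (A2) holds with $f^{(j)}$ in place of $F$.

**(A6)** For some $\gamma\in(0,1)$ and $\beta>1$, we have $n^\gamma h_H\to\infty$,
$$\frac{(\log n)^2}{nh_H^{2j+1}\phi(h_K)}<L_n<\frac{nh_H^{2j+1}\phi(h_K)}{\log n}\quad\text{and}\quad \sum_n n^{(3\gamma+1)/2}e^{(1-\beta)L_n}<\infty .$$

**(H8)** $H^{(j+1)}$ is Lipschitz and, for some $\nu>0$ and all $1\le i\le j+2$, $|t|^{1+\nu}H^{(i)}(t)\to0$ as $|t|\to\infty$.

Finally, here are the three conditions left implicit in [7].

**(B1)** For some $\eta>0$, the inequality in (A2), respectively (A5), holds whenever $(\theta,y_1,x_1)\in T$, $\|x_2-x_1\|\le\eta$ and $y_2\in\mathbb R$.

**(B2)** For large $n$, $\mathbb EK_1(\theta,x)\ge c\phi(h_K)$ on $\Theta_{\mathcal H}\times\mathcal S_{\mathcal H}$.

**(B3)** Either $\Theta_{\mathcal H}$ is a single point or, for some $M$,
$$\sum_n n\,\mathbb P(\|X\|>MR_n)<\infty,\qquad\text{where } R_n=\frac{\sqrt{n\phi(h_K)L_n}}{\log n}.$$

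**Comments on the assumptions**

Condition (B1) is used in (6.33) and (6.38) of [7], where the Hölder bound is applied at $(y-h_Ht,X_1)$ for every real $t$.

Condition (B2) is used in the proof of Lemma 4.8 of [7], where $1/\mathbb EK_1$ is replaced by $C/\phi(h_K)$. It holds whenever $\phi(h/2)\ge c\phi(h)$ for small $h$, since $K$ is bounded below on $[-1/2,1/2]$.

Condition (B3) replaces the bound on $\|X_i\|$ needed for the Cauchy–Schwarz step in (6.30) of [7]. We shall see that $R_n^2\ge c\log n$. By Markov's inequality, (B3) therefore holds as soon as $\mathbb Ee^{a\|X\|^2}<\infty$ for some $a>0$. This covers all bounded and all Gaussian covariates, with no further restriction on the bandwidths. It also holds if $n\phi(h_K)\ge n^a$ and $\mathbb E\|X\|^p<\infty$ with $ap>4$.

Condition (H4) is not listed in Theorem 4.4 of [7], but it is invoked in the proof of Lemma 4.9 there, so we include it.

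## 3 Uniform almost complete convergence

### 3.1 The conditional distribution function

**Theorem 3.1.** *Under (A1)–(A4), (H4) and (B1)–(B3),*

$$
\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in\mathcal S_{\mathcal H}}\sup_{y\in\mathcal S_{\mathbb R}}|\widehat F(\theta,y,x)-F(\theta,y,x)|=O(h_K^{b_1})+O(h_H^{b_2})+O_{a.co.}\left(\sqrt{\frac{\log d_n^{\mathcal S}+\log d_n^\Theta}{n\phi(h_K)}}\right).
$$

For a fixed index, (B3) is automatic and we may take $d_n^\Theta=1$. This gives Corollary 4.2 of [7], under (B1) and (B2).

### 3.2 The derivatives of the conditional density

**Theorem 3.2.** *Under (A1), (A3), (A5), (A6), (H4), (H8) and (B1)–(B3),*

$$
\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in\mathcal S_{\mathcal H}}\sup_{y\in\mathcal S_{\mathbb R}}|\widehat f^{(j)}(\theta,y,x)-f^{(j)}(\theta,y,x)|=O(h_K^{b_1})+O(h_H^{b_2})+O_{a.co.}\left(\sqrt{\frac{\log d_n^{\mathcal S}+\log d_n^\Theta}{nh_H^{2j+1}\phi(h_K)}}\right).
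$$

### 3.3 Proof of both theorems

We use the following common notation.

| | $g$ | $\psi_y(z)$ | $v_n$ |
|---|---|---|---|
| Theorem 3.1 | $F$ | $H((y-z)/h_H)$ | $1$ |
| Theorem 3.2 | $f^{(j)}$ | $h_H^{-j-1}H^{(j+1)}((y-z)/h_H)$ | $h_H^{-2j-1}$ |

For $\tau=(\theta,y,x)\in T$, write $U_i=\langle x-X_i,\theta\rangle$, $K_i(\tau)=K(U_i/h_K)$ and $m=\mathbb EK_1(\tau)$. In both cases the estimator is
$$\widehat g(\tau)=\frac{\sum_iK_i(\tau)\psi_y(Y_i)}{\sum_iK_i(\tau)}.$$
Set
$$\delta_n=\sqrt{\frac{L_n}{n\phi(h_K)}},\qquad \varepsilon_n=h_K^{b_1}+h_H^{b_2}+\sqrt{v_n}\,\delta_n .$$
We must show that $\sup_T|\widehat g-g|=O_{a.co.}(\varepsilon_n)$.

The terms of the series in (A4) or (A6) are eventually at most $1$, and the upper bound on $L_n$ says that $v_n\delta_n^2<1/\log n$. Hence, for large $n$,

$$
L_n\ge c\log n,\qquad v_n\ge1,\qquad \delta_n\le\varepsilon_n\to0,\qquad R_n^2=\frac{L_n^2}{\delta_n^2(\log n)^2}\ge c\log n. \tag{3.1}
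$$

The two lemmas below describe how a single summand changes when $\tau$ moves slightly. They hold for large $n$, uniformly in $\tau\in T$, and involve no concentration inequality.

**Lemma 3.1.** *There are events $\Omega_n$, not depending on $\tau$, with $\sum_n\mathbb P(\Omega_n^c)<\infty$ and the following property. On $\Omega_n$, for all $i\le n$ and all $\tau'=(\theta',y',x')\in T$ with $\|\theta'-\theta\|\le2r_n$ and $\|x'-x\|\le2r_n$,*
$$|K_i(\tau')-K_i(\tau)|\le D_i:=C\delta_n\frac{\phi(h_K)}{h_K}\mathbf 1_{\{|U_i|\le2h_K\}}.$$
*Moreover, $D_i\le C$ and $\mathbb ED_i\le C\delta_nm$.*

**Lemma 3.2.** *The function $g$ is bounded on $T$. There are a constant $\kappa>0$ and functions $\psi_y^\pm$, bounded by $Cv_n$, such that $\psi_y^-\le\psi_{y'}\le\psi_y^+$ whenever $|y'-y|\le n^{-\kappa}$ and, on $\{|U_1|\le2h_K\}$,*
$$\big|\mathbb E[\psi_y^\pm(Y_1)\mid U_1]-g(\tau)\big|\le C\varepsilon_n,\qquad \mathbb E[\psi_y^\pm(Y_1)^2\mid U_1]\le Cv_n .$$

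Cover $\mathcal S_{\mathbb R}$ by at most $Cn^\kappa$ intervals of length $n^{-\kappa}$. Together with the two given covers, this writes $T$ as a union of at most $Cn^\kappa e^{L_n}$ nonempty cells.

Let $A$ be a large constant, and take $n$ so large that $A\varepsilon_n\le1$. No constant below depends on $A$. Call a cell *bad* if it contains a point $\tau'$ at which
$$\sum_iK_i(\tau')=0\qquad\text{or}\qquad \widehat g(\tau')>g(\tau')+(A+1)\varepsilon_n .$$

**Step 1: one sum for each cell.** Fix a cell $Q$. Choose a deterministic point $\tau=(\theta,y,x)\in Q$ with $g(\tau)\le\inf_Qg+\varepsilon_n$. This choice removes any need for continuity of $g$ in $\theta$. Define
$$W_i=\psi_y^+(Y_i)-g(\tau)-A\varepsilon_n,\qquad Z_i=K_i(\tau)W_i+D_i|W_i| .$$
The $Z_i$ are i.i.d.

Suppose that $Q$ is bad because of $\tau'=(\theta',y',x')$. Either all the $K_i(\tau')$ vanish, or $\widehat g(\tau')\ge g(\tau)+A\varepsilon_n$. Since $K\ge0$ and $\psi_{y'}\le\psi_y^+$, both cases give $\sum_iK_i(\tau')W_i\ge0$. On $\Omega_n$, Lemma 3.1 gives $K_i(\tau')W_i\le Z_i$. Therefore

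$$
\{Q\text{ is bad}\}\cap\Omega_n\subset\Big\{\sum_{i=1}^nZ_i\ge0\Big\}. \tag{3.2}
$$

**Step 2: the sum has negative mean.** By Lemma 3.2, $|W_1|\le Cv_n$ and, on $\{|U_1|\le2h_K\}$,
$$\mathbb E[W_1\mid U_1]\le(C-A)\varepsilon_n,\qquad \mathbb E[W_1^2\mid U_1]\le Cv_n .$$
In particular, $\mathbb E[\,|W_1|\mid U_1]\le C\sqrt{v_n}$ on this event. Both $K_1(\tau)$ and $D_1$ are bounded nonnegative functions of $U_1$ that vanish off this event. Conditioning on $U_1$ gives
$$\mathbb EZ_1\le(C-A)\varepsilon_nm+C\sqrt{v_n}\,\delta_nm,\qquad \mathbb EZ_1^2\le Cv_n\,\mathbb E[K_1(\tau)+D_1].$$
Recall that $\sqrt{v_n}\,\delta_n\le\varepsilon_n$. So there is a constant $C_0$ such that, for all large $A$,

$$
\mathbb EZ_1\le-\tfrac12A\varepsilon_nm,\qquad \mathbb EZ_1^2\le C_0v_nm,\qquad |Z_1|\le C_0v_n. \tag{3.3}
$$

**Step 3: the exponential bound.** Take $\lambda=A\varepsilon_n/(4C_0v_n)$, so that $|\lambda Z_1|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, (3.3) yields
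$$\mathbb Ee^{\lambda Z_1}\le1-\frac{A^2\varepsilon_n^2m}{16C_0v_n}.$$
By (B2), $n\varepsilon_n^2m/v_n\ge cn\delta_n^2\phi(h_K)=cL_n$. Markov's inequality then gives
$$\mathbb P\Big(\sum_iZ_i\ge0\Big)\le\big(\mathbb Ee^{\lambda Z_1}\big)^n\le e^{-cA^2L_n}.$$

The same argument with $(-g,-\psi_y,-\psi_y^-)$ in place of $(g,\psi_y,\psi_y^+)$ controls downward deviations. Summing over the cells and using (3.2), we obtain
$$\mathbb P\Big(\sup_T|\widehat g-g|>(A+1)\varepsilon_n\Big)\le\mathbb P(\Omega_n^c)+Cn^\kappa e^{(1-cA^2)L_n}.$$
Since $L_n\ge c\log n$, the last term is $O(n^{-2})$ once $A$ is large enough. The right side is then summable, which proves both theorems. □

**Remark 3.1.** The left-hand inequalities on $L_n$ in (A4) and (A6) are not used. Theorem 3.1 needs no lower bound on $h_H$, whereas the proof of Lemma 4.8 in [7] invokes one.

**Remark 3.2.** Kernels with jumps at $\pm1$ are also common. Suppose that $K$ is positive and Lipschitz on $[-1,1]$ and zero outside, so that (B2) is automatic. Both theorems remain true if the functions $\phi_{\theta,x}$ are uniformly Lipschitz near $0$. Indeed, with $\rho_n$ as in (5.2) below, add $(\sup K)\mathbf 1_{\{||U_i|-h_K|\le\rho_n\}}$ to $D_i$. This term is bounded, vanishes for $|U_i|>2h_K$, and has mean $O(\rho_n)=O(\delta_nm)$. Nothing else changes.

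## 4 Counterexamples

Each example below satisfies all the conditions of Section 2, with $j=0$, except one of (B1)–(B3). In each, neither $\widehat F$ nor $\widehat f$ is uniformly consistent in probability. So none of the three conditions can be deleted, although we do not claim that they are the weakest possible.

Throughout, $K(u)=(1-|u|)_+$, and $H$ has a smooth density supported in $[-1,1]$. We take
$$h_H=n^{-1/8},\quad \mathcal S_{\mathbb R}=\{0\},\quad b_1=b_2=1,\quad r_n=\frac{\log n}{n},\quad d_n^{\mathcal S}=d_n^\Theta=n .$$
We shall always have $\phi(h_K)\ge n^{-3/4}$ for large $n$, so (A4) and (A6) hold for large $n$. The variable $V$ is independent of $X$ and has density $(1-|z|)_+$. In every example, $F=1/2$ and $f=1$ on $T$.

### 4.1 Without (B1)

Let $\mathcal H=\mathbb R$, $\Theta_{\mathcal H}=\{1\}$, $\mathcal S_{\mathcal H}=[0,1]$ and $h_K=n^{-1/3}$. Let $X$ be uniform on $[-1,1]$ and $Y=V+3\cdot\mathbf 1_{\{X<0\}}$. Conditions (A1) and (B2) hold with $\phi(h)=h/(1+h)$. Conditions (A2) and (A5) hold because $F$ and $f$ are constant on $T$.

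At $x=0$, asymptotically half of the weight falls on responses $Y_i\ge2$. By Chebyshev's inequality, $\widehat F\to1/4$ and $\widehat f\to1/2$ there in probability.

### 4.2 Without (B2)

Let $\mathcal H=\mathbb R$, $\Theta_{\mathcal H}=\{1\}$, $\mathcal S_{\mathcal H}=\{0\}$ and $Y=V$. For large $k$, put
$$p_k=2^{-(4/3)^k},\qquad a_k=p_k^{1/3},\qquad J_k=[a_k-p_k,a_k],\qquad n_k=\lceil1/p_{k+1}\rceil .$$
Give $X$ a symmetric triangular density of height $2$, hence mass $p_k$, on each of the disjoint intervals $J_k$. Put the remaining mass on $[1,2]$, also with a symmetric triangular density. Then (A1) holds with $\phi$ the distribution function of $X$. For $n_k\le n<n_{k+1}$, take $h_K=a_k$, so that $\phi(h_K)\ge p_k\ge n^{-3/4}$.

Consider $n=n_k$. The observations in $J_k$ have expected total weight at most $n_kp_k^2/a_k=O(n^{-1/4})=o(h_H)$. With probability tending to $1/e$, exactly one observation lies in $\bigcup_{l>k}J_l$. Its weight tends to $1$, and its response lies outside $[-h_H,h_H]$ with conditional probability tending to $1$. All other observations have weight zero.

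So, with probability bounded away from zero, $\widehat F$ is within $o(1)$ of $\{0,1\}$ and $\widehat f=o(1)$.

### 4.3 Without (B3)

Let $\mathcal H$ have orthonormal basis $e_0,e_1,\dots$. Take $\mathcal S_{\mathcal H}=\{0\}$, $h_K=n^{-1/3}$, $Y=V$ and
$$\Theta_{\mathcal H}=\{\theta_k=e_0+2^{-k}e_k:\ k\ge1\}.$$
Let $V,N,\xi_0,\xi_1,\dots$ be independent. The $\xi_k$ are uniform on $[-1,1]$, and $N$ is a positive integer with $\mathbb P(N\ge k)=1/\log\log k$ for large $k$. Set
$$X=\xi_0e_0+\sum_{k=1}^N2^k(\xi_k-\xi_0)e_k .$$
Then $\langle X,\theta_k\rangle$ equals $\xi_k$ if $k\le N$, and $\xi_0$ otherwise. It is therefore uniform on $[-1,1]$, so (A1) and (B2) hold with $\phi(h)=h/(1+h)$.

Put $q_n=\lceil e^{n^2}\rceil$ and $I=\{i\le n:N_i\ge q_n,\ Y_i\le-h_H\}$. With probability tending to $1$, $|I|\ge n/(5\log n)$. Given $I$, the events
$$E_k=\big\{|\xi_{k,i}|\le h_K/2\text{ for all }i\in I,\ \ |\xi_{k,i}|>h_K\text{ for all other }i\le n\big\},\qquad1\le k\le q_n,$$
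are independent, each with probability at least $(h_K/2)^n$. Since $q_n(h_K/2)^n\to\infty$, one of them occurs with probability tending to $1$.

At the corresponding $\theta_k$, the observations in $I$ have total weight at least $|I|/2$. The others have total weight at most $\#\{i:|\xi_{0,i}|\le h_K\}=O_{\mathbb P}(n^{2/3})$, which is $o_{\mathbb P}(h_H|I|)$. At this random index, $\widehat F\to1$ and $\widehat f\to0$ in probability.

## 5 Appendix

**Proof of Lemma 3.1.** Since $\phi_{\theta,x}(s)\to0$ as $s\downarrow0$, (A1) gives $\phi(0+)=0$. By the mean value theorem,

$$
\phi(s)\le Cs\quad\text{for small }s>0. \tag{5.1}
$$

Let $\Omega_n=\{\max_{i\le n}\|X_i\|\le MR_n\}$, or the whole sample space if $\Theta_{\mathcal H}$ is a single point. By (B3), $\sum_n\mathbb P(\Omega_n^c)<\infty$. The sets $\mathcal S_{\mathcal H}$ and $\Theta_{\mathcal H}$ are bounded, and $R_n\to\infty$ by (3.1). So, on $\Omega_n$,

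$$
\begin{aligned}
|\langle x'-X_i,\theta'\rangle-U_i|&\le\|x'-x\|\,\|\theta'\|+\|x-X_i\|\,\|\theta'-\theta\|\\
&\le Cr_nR_n\le\rho_n:=C\delta_n\phi(h_K).
\end{aligned}\tag{5.2}
$$

By (5.1), $\rho_n/h_K\le C\delta_n\to0$. Thus $K_i(\tau')$ and $K_i(\tau)$ both vanish if $|U_i|>2h_K$. Otherwise they differ by at most $C\rho_n/h_K$, by (A3). This proves the stated inequality, and also $D_i\le C$.

Finally, (A1) and (5.1) give
$$\mathbb P(|U_i|\le2h_K)\le\mathbb P(U_i=0)+\phi_{\theta,x}(3h_K)\le \frac{m}{K(0)}+Ch_K .$$
Hence $\mathbb ED_i\le C\delta_nm+C\delta_n\phi(h_K)\le C\delta_nm$, by (B2). □

**Proof of Lemma 3.2.** We drop the subscript $1$.

First, $\|\theta\|$ is bounded below on $\Theta_{\mathcal H}$. Indeed, fix $x_0\in\mathcal S_{\mathcal H}$. By (A1) and (5.1), there is $s\in(0,1)$ such that, for every $\theta\in\Theta_{\mathcal H}$,
$$\mathbb P\big(\|\theta\|\,\|x_0-X\|\ge s\big)\ge\phi_{\theta,x_0}(1)-\phi_{\theta,x_0}(s)\ge c.$$
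The left side tends to $0$ with $\|\theta\|$, which proves the claim.

Now work on $\{|U|\le2h_K\}$. The point $x-U\theta/\|\theta\|^2$ has the same projection on $\theta$ as $X$, and it lies within $Ch_K$ of $x$. So (B1) gives

$$
|g(\theta,z,X)-g(\tau)|\le C\big(h_K^{b_1}+|z-y|^{b_2}\big),\qquad z\in\mathbb R. \tag{5.3}
$$

In each of the two cases, we shall check that

$$
\mathbb E[\psi_w(Y)\mid U]=\int H'(t)\,g(\theta,w-h_Ht,X)\,dt,\qquad w\in\mathbb R. \tag{5.4}
$$

With (5.3) and (H4), this implies

$$
\big|\mathbb E[\psi_w(Y)\mid U]-g(\tau)\big|\le C\big(h_K^{b_1}+h_H^{b_2}+|w-y|^{b_2}\big). \tag{5.5}
$$

Note also that $1/n\le\delta_n\le\varepsilon_n$ for large $n$, since $L_n\to\infty$ and $\phi(h_K)\to0$.

*The distribution function.* Both sides of (5.4) are the distribution function, at $w$, of the convolution of the conditional law of $Y$ with $H(\cdot/h_H)$. Take $\kappa=1/b_2$ and $\psi_y^\pm=\psi_{y\pm n^{-\kappa}}$. These functions bracket $\psi_{y'}$ because $H$ is nondecreasing. The bound on their conditional means is (5.5). The remaining claims hold because $F$ and $H$ take values in $[0,1]$.

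*The density derivatives.* Write $p=f(\theta,\cdot,X)$ and $\omega(z)=1+|z-y|^{b_2}$. Let $P_z$ be the Taylor polynomial of order $j$ of $p$ at $z$. By (5.3), $p^{(j)}$ oscillates by at most $C\omega(z)$ on $[z,z+1]$. So $|p-P_z|\le C\omega(z)$ there, by Taylor's formula. As $p$ is a probability density, $\int_z^{z+1}|P_z|\le C\omega(z)$. All norms on the polynomials of degree at most $j$ are equivalent, so

$$
|p^{(i)}(z)|\le C\omega(z),\qquad 0\le i\le j,\quad z\in\mathbb R. \tag{5.6}
$$

Taking $z=y$ in (5.3) and (5.6) shows that $|g(\tau)|\le C$.

To obtain (5.4), differentiate $j$ times in $w$ the identity
$$\int h_H^{-1}H'\Big(\frac{w-z}{h_H}\Big)p(z)\,dz=\int H'(t)\,p(w-h_Ht)\,dt .$$
Differentiation under the integral is justified on the left because $H',\dots,H^{(j+1)}$ are bounded, by (H8). It is justified on the right by (5.6) and (H4).

Next, (H8) gives $|H^{(j+1)}(t)|\le C/(1+|t|)$. Hence $|\psi_y|\le Ch_H^{-j-1}\le Cv_n$. Using $p\le C$ on $[y-1,y+1]$ and $\int p=1$, we also get
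$$\mathbb E[\psi_y(Y)^2\mid U]\le Ch_H^{-2j-2}\left(\int_{|z-y|\le1}\frac{dz}{(1+|z-y|/h_H)^2}+h_H^2\right)\le Cv_n .$$

Finally, take $\kappa=1+\gamma(j+2)$. For $|y'-y|\le n^{-\kappa}$ and large $n$, (H8) and (A6) give
$$|\psi_{y'}-\psi_y|\le Cn^{-\kappa}h_H^{-j-2}\le1/n .$$
By the preceding bounds and (5.5) with $w=y$, the functions $\psi_y^\pm=\psi_y\pm1/n$ have all the required properties. □
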